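# When Does a Low-Order Dependence Graph Have a Causal Explanation?

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations are scarce, conditional independence (CI) tests are often restricted to conditioning sets of size at most $k$. Their outcome is then summarized by an undirected graph which joins the variables that no test could separate. For $k=1$ this is the 0-1 graph used in the study of gene networks. We ask which graphs arise in this way from a causal DAG. The question can be decided in polynomial time for $k=0$, and for every fixed $k$ if the full list of CI statements is given. We show that from the graph alone it is NP-complete for every $k\ge1$, even for bounded degree, and whether or not the causal order is known. The order of tests needed to explain a graph is also hard to approximate. Every graph of maximum degree $\Delta$ has an explanation at order $\Delta$. Unless NP = ZPP, however, no polynomial-time algorithm distinguishes graphs explained at every order $k\ge1$ from graphs explained at no order up to $\Delta^{1-\varepsilon}$.

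## 1 Introduction

Directed acyclic graphs (DAGs) describe causal mechanisms, and the CI statements they imply allow us to learn about them from data. As tests with large conditioning sets are unreliable, one often uses only those of order at most $k$. The result is commonly reported as the *$k$-partial graph*, in which two variables are adjacent if no set of at most $k$ other variables makes them independent. For $k=1$ it is called the *0-1 graph*.

Wienöbst and Liśkiewicz (2020) showed that the list of all CI statements of order at most $k$ can be interpreted efficiently. Their LOCI algorithm decides whether some DAG produces the list, and represents all DAGs that do. The $k$-partial graph records less: it says that a separating set exists, but not which one. In this paper we study the following task:

> Given an undirected graph $G$, decide whether $G$ is the $k$-partial graph of a DAG on the same nodes.

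We call such a DAG a *$k$-explanation* of $G$. For example, the cycle on six nodes has a 1-explanation, while the cycle on four nodes has none.

Finding an explanation involves more than orienting $G$. If $a$ and $b$ have two common parents, then the 0-1 graph contains $a-b$ even when neither node causes the other. Thus, one must also decide which edges are spurious.

**Previous Work.** Pearl and Wermuth (1994) posed the question for $k=0$. In this case an explanation exists iff every edge lies in a clique that is the closed neighborhood of some node, which can be tested in polynomial time (Textor, Idelberger, and Liśkiewicz 2015). Deligeorgaki et al. (2022) gave further characterizations.

The 0-1 graph is due to de Campos and Huete (2000), who used it together with a known causal order. It was studied further by Wille and Bühlmann (2006) and extended to larger $k$ by Castelo and Roverato (2006). For $k\ge1$, the known recognition results need more input than the graph. Verma and Pearl (1992) and Wienöbst and Liśkiewicz (2020) start from lists of CI statements. Kocaoglu (2023) characterized $k$-closure graphs, which are $k$-partial graphs with all arrowheads and tails supplied.

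The closest hardness result is that recognizing moral graphs is NP-complete (Verma and Pearl 1993). There, each pair is tested given exactly all remaining variables. This is not a case of our problem, which becomes trivial when all orders are allowed. To our knowledge, the recognition problem has not been settled for any fixed $k\ge1$.

We borrow two ideas from graph theory. One is the link between colorings and orientations without long directed paths (Roy 1967; Gallai 1968). Colorings also underlie the hardness of recognizing Hasse diagrams (Nešetřil and Rödl 1987). The other is to replace a graph by a sparse random blow-up of large girth, as in Feder and Vardi (1998).

**Our Results.** We determine the complexity of the problem for every fixed order.

| Input | $k=0$ | fixed $k\ge1$ |
|---|---|---|
| all CI statements of order $\le k$ | polynomial | polynomial (LOCI) |
| the $k$-partial graph | polynomial | **NP-complete** (Theorem 1) |
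| the graph and the causal order | polynomial | **NP-complete** (Theorem 2) |

With the causal order known, it is coNP-complete to decide whether a given edge must be a direct causal link, even if one explanation is supplied (Corollary 1). Finally, we show that the least order at which a graph can be explained is hard to approximate within $\Delta^{1-\varepsilon}$ (Theorem 3). This exponent is optimal. The reduction for this last result is randomized.

**Structure of the paper.** Section 2 fixes the notation, and Section 3 gives basic properties of explanations. Sections 4, 5 and 6 present the three theorems, and Section 7 discusses them. The longer proofs are in the appendix.

## 2 Preliminaries

A graph has $n$ nodes and maximum degree $\Delta$. Its *girth* is the length of a shortest cycle. In a DAG $D$, we write $\mathrm{pa}(a)$ for the parents of $a$, and $\mathrm{An}(W)$ for the ancestors of the nodes in $W$, including $W$ itself. A *trek* is a path without colliders. Every subpath of a trek is a trek.

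We write $(a\perp b\mid Z)_D$ if $Z$ $d$-separates $a$ and $b$, and then say simply that $Z$ *separates* them. A path is *open* given $Z$ if $Z$ does not block it. Every such path between $a$ and $b$ lies in $\mathrm{An}(\{a,b\}\cup Z)$. The *moral graph* of $\mathrm{An}(W)$ is the undirected graph on this set in which each node forms a clique with its parents.

We use four standard facts (see Lauritzen et al. 1990).

* **(S1)** The empty set separates two nodes iff no trek joins them, that is, iff they have no common ancestor. Any separating set contains an inner node of every trek between them.
* **(S2)** If $a$ is neither a parent nor a descendant of $b$, then $\mathrm{pa}(b)$ separates $a$ and $b$.
* **(S3)** $Z$ separates $a$ and $b$ iff it meets every path between them in the moral graph of $\mathrm{An}(\{a,b\}\cup Z)$.
* **(S4)** If neither of $a,b$ is an ancestor of the other, then their common ancestors separate them.

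Fact (S4) follows from (S3), since the moral graph of $\mathrm{An}(\{a,b\})$ is the union of those of $\mathrm{An}(a)$ and $\mathrm{An}(b)$. A smallest separating set can be found in polynomial time (Tian, Paz, and Pearl 1998).

Our reductions start from the following result of Emden-Weinert, Hougardy, and Kreuter (1998): there is a constant $\Delta_0$ such that 3-colorability is NP-complete for graphs of girth at least 13 and maximum degree at most $\Delta_0$. Throughout, $H$ denotes such a graph and $h$ its number of nodes.

## 3 Models Explaining a Graph

**Definition 1.** The *$k$-partial graph* $P_k(D)$ of a DAG $D$ has an edge $a-b$ iff no set of at most $k$ nodes separates $a$ and $b$. If $P_k(D)=G$, then $D$ is a *$k$-explanation* of $G$. The edges of $G$ which are not in the skeleton of $D$ are *spurious*.

The skeleton of an explanation is always a subgraph of $G$. Since $P_k(D)$ can be computed in polynomial time, the existence of a $k$-explanation is a problem in NP. Applying (S2) to the later of two nonadjacent nodes settles all large orders.

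**Proposition 1.** *If $k\ge\Delta$, then every acyclic orientation of $G$ is a $k$-explanation of $G$.*

The next lemma lets us force arrows. Its first part is a slight extension of Lemma 2 of Wienöbst and Liśkiewicz (2020).

**Lemma 1.** *Let $D$ be a $k$-explanation of $G$, let $(a\perp b\mid Z)_D$ with $|Z|\le k$, and let $c\notin Z$ be a common neighbor of $a$ and $b$ in $G$. Then $c\notin\mathrm{An}(\{a,b\}\cup Z)$. If $c$ has degree at most $k+1$ in $G$, then $a\to c\leftarrow b$ is in $D$.*

*Proof.* The set $Z$ separates $c$ neither from $a$ nor from $b$. If $c$ were in $\mathrm{An}(\{a,b\}\cup Z)$, the moral graph of this set would contain paths from $a$ to $c$ and from $c$ to $b$ which avoid $Z$. This contradicts (S3).

In particular, $a$ is not a descendant of $c$. Suppose that $c$ has degree at most $k+1$ and that $a$ is not its parent. Then $|\mathrm{pa}(c)|\le k$, and by (S2) this set separates $a$ and $c$, a contradiction. The same holds for $b$. ∎

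Conversely, shallow orientations of graphs of large girth are explanations.

**Lemma 2.** *Let $\ell\ge1$, let $G$ have girth greater than $4\ell$, and let $D$ be an acyclic orientation of $G$ whose directed paths have at most $\ell$ edges. Then $D$ is a $k$-explanation of $G$ for every $k\ge1$.*

*Proof.* Let $a,b$ be nonadjacent, and let $T_a,T_b$ be the subgraphs of $G$ induced by $\mathrm{An}(a)$ and $\mathrm{An}(b)$. Both have radius at most $\ell$. A cycle in either would give a cycle of length at most $2\ell+1$, so both are trees.

For two nodes lying in both trees, the connecting paths in $T_a$ and in $T_b$ have at most $2\ell$ edges each. By the girth condition they coincide. Hence $T_a\cap T_b$ is empty or connected, and $T_a\cup T_b$ is a forest. This forest contains every edge inside $\mathrm{An}(\{a,b\})$.

Thus, at most one path joins $a$ and $b$ within $\mathrm{An}(\{a,b\})$. If it is a trek, any of its inner nodes separates $a$ and $b$. Otherwise the empty set does. ∎

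For $\ell=1$ this explains the cycle on six nodes. In a 1-explanation of the cycle on four nodes, no edge could be spurious by (S2). The last node in a topological order and the node opposite to it would then be joined by two internally disjoint paths in the moral graph of their ancestors, which is impossible.

## 4 Deciding Whether an Explanation Exists

A missing edge says only that some small separating set exists. Our main tool is a gadget which forces two chosen nodes to be *marginally* independent. It gives them one child each, and these two children share $k$ parents. The shared parents fill the whole conditioning set, so no further trek between the children can be blocked.

**Definition 2.** A *tester* with terminals $a,b$ consists of new nodes, called *hubs* and *cells*.

* For $k=1$ there is one hub $z$, and there are four cells $s_1,s_2,t_1,t_2$. Each $s_i$ is adjacent to $a$ and $z$, and each $t_i$ is adjacent to $b$ and $z$. We also add $s_1-s_2$ and $t_1-t_2$.
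* For $k\ge2$ the hubs are a set $U$ of $k-1$ nodes, $3k^2$ *column nodes*, and $3k^3+1$ *dummy nodes*. The *row nodes* are $a$, $b$ and the dummy nodes. For every row node $x$ and column node $z$ there is a cell $s_{xz}$ adjacent to $x$, to $z$ and to all of $U$.

There are no other edges. The *standard orientation* directs all edges from terminals and hubs into cells, and for $k=1$ it has $s_1\to s_2$ and $t_1\to t_2$.

**Lemma 3.** *Let $k\ge1$, let $B$ be a graph, and let $L$ be a list of nonadjacent pairs of $B$. Form $G$ by attaching two testers to every listed pair.*

1. *In every $k$-explanation of $G$, no listed pair is joined by a trek, and every trek between two nodes of $B$ stays inside $B$.*
2. *Suppose that an acyclic orientation of $B$ is a $k$-explanation of $B$ and joins no listed pair by a trek. Then, together with the standard orientation of the testers, it is a $k$-explanation of $G$.*

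The proof is in Appendix A. It remains to express 3-colorability by such a list. Let $B$ arise from $H$ by attaching two leaves $p_v,q_v$ to every node $v$. Let $L$ consist of all pairs $\{p_v,q_v\}$ and all pairs $\{p_v,w\}$ such that $w$ is at distance 3 from $v$ in $H$.

**Lemma 4.** *If $H$ is 3-colorable, then some acyclic orientation of $B$ is a $k$-explanation of $B$ for every $k\ge1$ and joins no listed pair by a trek. Conversely, suppose that a DAG whose skeleton is a subgraph of $B$ joins every adjacent pair of $B$, but no listed pair, by a trek. Then $H$ is 3-colorable.*

*Proof.* Given a 3-coloring, direct the edges of $H$ towards the larger color, and direct all leaves into $H$. Directed paths have at most two edges in $H$ and at most three in $B$, so Lemma 2 applies. A trek which starts at the source $p_v$ is a directed path. It reaches neither $q_v$ nor a node at distance 3 from $v$.

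For the converse, the only possible trek between a leaf and its neighbor is the edge itself. Since $p_v-v-q_v$ is not a trek, we have $p_v\to v$ for every $v$. The ends $v,w$ of a directed path with three edges in $H$ would be at distance 3, and we would obtain a trek from $p_v$ to $w$. So there is no such path, and every trek in $H$ has at most four edges.

By the girth condition, the trek joining two adjacent nodes of $H$ is therefore the edge between them. Thus, the DAG orients all of $H$. Color each node by the length of a longest directed path in $H$ ending there. This is a proper 3-coloring. ∎

**Theorem 1.** *For every fixed $k\ge1$, it is NP-complete to decide whether a graph has a $k$-explanation. This holds for graphs whose maximum degree is bounded by a constant depending only on $k$. It also holds if spurious edges are forbidden.*

*Proof.* Construct $G$ from $B$ and $L$ as in Lemma 3. Each node lies in a bounded number of listed pairs, so $G$ has bounded degree. If $H$ is 3-colorable, then Lemmas 3 and 4 give a $k$-explanation without spurious edges.

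Conversely, let $D$ be any $k$-explanation of $G$. By (S1), adjacent nodes of $B$ are joined by treks. By Lemma 3, these treks stay in $B$, and no listed pair is joined by a trek. Lemma 4, applied to the restriction of $D$ to $B$, shows that $H$ is 3-colorable. ∎

## 5 Using a Known Causal Order

The instances above are hard because their edges are difficult to orient. Assume now that a linear order of the nodes is given, and that all edges of an explanation must point forward in it.

For $k=0$ this problem is easy. If $a\to b$ is in a 0-explanation, the closed neighborhood of $a$ in $G$ is contained in that of $b$. Taking all forward edges with this property creates no dependence outside $G$, so it suffices to test this one DAG.

For $k\ge1$, the choice of the spurious edges is hard by itself. Let $F$ be a graph whose nodes, called *options*, are partitioned into nonempty *blocks*, with no edge inside a block. An *independent transversal* selects one option from each block so that no two selected options are adjacent. We construct a graph $G_F$ with three tiers.

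* **Tier 2** contains a *class* $X_o=\{x_{o,0},\dots,x_{o,k}\}$ for every option $o$.
* **Tier 1** contains a private neighbor of degree one for every node of tier 2. It also contains *links*, which are nodes of degree two. There is a link between $x$ and $x'$ whenever they lie in different classes of the same block. For every edge $o-o'$ of $F$ and every $j$, there is a link between $x_{o,j}$ and $x_{o',j}$.
* **Tier 3** contains, for every block, one node $b$ adjacent to all nodes in the classes of this block.

The causal order lists tier 1, then tier 2, then tier 3.

**Lemma 5.** *For $k\ge1$, the $k$-explanations of $G_F$ which respect this order correspond bijectively to the independent transversals of $F$. In the explanation belonging to a transversal, each $b$ has the class of the selected option as its parent set.*

*Proof.* Let $D$ be such an explanation. Nodes of tier 1 are sources, and a trek from one of them to tier 2 is a single edge. Hence no edge between these two tiers is spurious.

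Fix a node $b$ of tier 3 and put $Y=\mathrm{pa}(b)$. For an option $o$ of its block, let $m_o=|Y\setminus X_o|$.

1. *If some $x\in X_o$ is not in $Y$, then $m_o\ge k+1$.* The common ancestors of $x$ and $b$ are the $m_o$ links between $x$ and $Y\setminus X_o$. They separate $x$ and $b$ by (S4), and these two nodes are adjacent in $G_F$.
2. *If some $x\in X_o$ is in $Y$, then $m_o\le k-1$.* Let $s$ be the private neighbor of $x$. The moral graph of $\mathrm{An}(b)$ contains the path $s-x-b$. For each $x'\in Y\setminus X_o$ it also contains $s-l-x'-b$, where $l$ is the link between $x$ and $x'$. These $m_o+1$ paths are internally disjoint, and $s,b$ are nonadjacent in $G_F$. Now apply (S3).

Together, the two statements show that each class is contained in $Y$ or disjoint from it. By the first, $Y$ is nonempty. By the second, it contains at most one class. So $Y=X_o$ for exactly one option $o$.

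If two selected options were adjacent in $F$, their links would give $k+1$ internally disjoint treks between two nodes of tier 3. These nodes are nonadjacent in $G_F$, so the transversal is independent.

Conversely, take an independent transversal and the corresponding DAG. A node $x\notin\mathrm{pa}(b)$ in the block of $b$ is joined to $b$ by the $k+1$ internally disjoint treks $x\leftarrow l\to x'\to b$ with $x'\in\mathrm{pa}(b)$. Thus, every edge of $G_F$ is in the $k$-partial graph.

Now consider a nonadjacent pair of $G_F$. If neither node is an ancestor of the other, they have at most one common ancestor, and (S4) applies. Otherwise the pair consists of a node $b$ of tier 3 and a parent $s$ of some $x\in\mathrm{pa}(b)$. There are no links inside a class, so $\{x\}$ separates $s$ and $b$ by (S3). ∎

**Theorem 2.** *For every fixed $k\ge1$, it is NP-complete to decide whether a graph has a $k$-explanation which respects a given causal order, even for bipartite graphs of bounded degree.*

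*Proof.* Take a block $\{v\}\times\{1,2,3\}$ for each node $v$ of $H$, and join $(v,i)$ to $(w,i)$ for each edge $v-w$. The independent transversals are the 3-colorings of $H$. The graph $G_F$ has bounded degree, and every edge has exactly one end in tier 2. The claim follows from Lemma 5. ∎

The difficulty remains when the graph is known to come from a DAG.

**Corollary 1.** *Fix $k\ge1$. Given a graph, a causal order, a $k$-explanation respecting it, and an edge of this explanation, it is coNP-complete to decide whether the edge belongs to every $k$-explanation respecting the order.*

*Proof.* An explanation without the edge certifies a negative answer. For hardness, add a *default* option to every block of $F$. Then add a block $\{\mathit{on},\mathit{off}\}$, and make $\mathit{on}$ adjacent to all defaults. The defaults and $\mathit{off}$ form an independent transversal, which provides the explanation. By Lemma 5, the edge from $x_{\mathit{off},0}$ into tier 3 is in every explanation iff the original $F$ has no independent transversal. ∎

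## 6 Approximating the Order

The testers of Section 4 exhaust the conditioning set exactly. One might therefore hope that a 0-1 graph becomes easy to explain if a somewhat larger order is allowed. The next theorem shows that Proposition 1 is essentially the best that can be guaranteed efficiently.

**Theorem 3.** *Let $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm distinguishes the following two cases for a graph $G$:*

1. *Some acyclic orientation of $G$ is a $k$-explanation for every $k\ge1$.*
2. *$G$ has no $k$-explanation for any $k\le\max\{\Delta^{1-\varepsilon},\,n^{1/5-\varepsilon}\}$.*

Explanations can be verified efficiently. So even for a graph promised to be the 0-1 graph of a DAG, it is hard to find an explanation of any order up to $\Delta^{1-\varepsilon}$.

The proof, given in Appendix B, replaces $H$ by a random graph of girth at least 12 which is almost as dense as this girth permits. If $H$ is 3-colorable, Lemma 2 yields the first case.

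If $H$ is not 3-colorable, we must first control the spurious edges. They are determined by the DAG, so a graph with many of them has a short description, which is unlikely for a random graph. The remaining edges then form so many treks of length six that some nonadjacent pair is joined by more than $\Delta^{1-\varepsilon}$ of them. The girth forces these treks to be internally disjoint.

If spurious edges are forbidden, we obtain a deterministic reduction and a larger gap in terms of $n$ (Appendix C).

**Proposition 2.** *For every $\varepsilon>0$, it is NP-hard to distinguish graphs with an acyclic orientation that is a 1-explanation from graphs with no acyclic orientation that is a $k$-explanation for any $k\le n^{1/2-\varepsilon}$.*

## 7 Discussion

At order zero, the dependence graph and the list of CI statements contain the same information. From order one on, passing from the list to the graph turns a polynomial-time problem into an NP-complete one. Unless P = NP, the criterion of Pearl and Wermuth therefore has no efficiently testable analogue for 0-1 graphs. Bounded degree and knowledge of the causal order do not remove the difficulty. In practice, this is a reason to report the separating sets together with a low-order graph.

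Our results concern the worst case, exact CI information, and DAGs without hidden variables. We do not know whether the reduction for Theorem 3 can be derandomized, or whether its gap can be raised to $n^{1-\varepsilon}$. It also remains open, for each $k$, at which maximum degree the problem becomes hard.

# Appendix

## A Proof of Lemma 3

We first show that every tester contains two cells with the intended parents.

**Lemma 6.** *Let $D$ be a $k$-explanation of $G$. Every tester with terminals $a,b$ has two cells $s,t$, nonadjacent in $G$, such that $a\to s$ and $b\to t$ are in $D$ and $k$ hubs are common parents of $s$ and $t$.*

*Proof.* **Case $k=1$.** Choose $Z$ with $|Z|\le1$ and $(a\perp z\mid Z)_D$. In a topological order of $D$, let $s$ be the first of $s_1,s_2$ which is not in $Z$. Then $\mathrm{pa}(s)\subseteq\{a,z\}\cup Z$. By Lemma 1, $s\notin\mathrm{An}(\{a,z\}\cup Z)$.

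Since $a-s$ is in $G$, some path from $a$ to $s$ is open given $Z$. Its last edge points into $s$. Otherwise $s$ would be an ancestor of $a$, or of a collider on the path and hence of $Z$. The node before $s$ is therefore a parent of $s$ outside $Z$. It cannot be $z$, since the initial part of the path would then be an open path from $a$ to $z$. Thus $a\to s$.

Exchanging the roles of $a$ and $z$ gives $z\to s$. The cell $t$ is found in the same way.

**Case $k\ge2$.** All cells have degree $k+1$, so the second part of Lemma 1 applies to them. Call $s_{xz}$ *regular* if $x$ and all nodes of $U$ are its parents.

Apply Lemma 1 to a row node $x$ and each $u\in U$. This shows that all but at most $k(k-1)$ cells of each row are regular. Next, apply it to a column node $z$ and one $u\in U$. This shows that all but at most $k$ cells of each column are children of $z$. At most $3k^3$ rows contain an exception of this second kind. Hence there is a dummy node $d$ with $z\to s_{dz}$ for every column node $z$.

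In at least $3k^2-3k(k-1)\ge3$ columns, the cells of rows $a$, $b$ and $d$ are all regular. Fix three such columns. Suppose that for one of them $z$ is not a parent of $s_{az}$. Then $s_{az}$ has exactly $k$ parents, so by (S2) it is an ancestor of $z$. Its only possible child is $z$, and we get $a\to s_{az}\to z$.

This cannot happen in two of the fixed columns $z,z'$. The nonadjacent cells $s_{dz}$ and $s_{dz'}$ have the $k$ common parents $U\cup\{d\}$, and they would also be joined by the trek
$$s_{dz}\leftarrow z\leftarrow s_{az}\leftarrow a\to s_{az'}\to z'\to s_{dz'} .$$
By (S1), no $k$ nodes could separate them. The same argument applies to row $b$.

So in one of the three columns, $z$ is a parent of both $s=s_{az}$ and $t=s_{bz}$. These cells have the common parents $U\cup\{z\}$. ∎

*Proof of Lemma 3, part 1.* Suppose that a trek joins a listed pair $a,b$. A path from $a$ to $b$ uses hubs or cells of at most one of the two testers of this pair. Take $s,t$ from Lemma 6 in a tester which the trek does not use. Extending the trek by $a\to s$ and $b\to t$ gives a trek between $s$ and $t$ which avoids their $k$ common hub parents. By (S1), no $k$ nodes separate $s$ and $t$, a contradiction.

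A trek between two nodes of $B$ which leaves $B$ passes through a tester from one terminal to the other. It then contains a trek joining a listed pair, which we have just excluded. ∎

*Proof of Lemma 3, part 2.* The DAG has skeleton $G$, so it suffices to separate every nonadjacent pair by at most $k$ nodes.

Hubs and cells have descendants only among the hubs and cells of their own tester. By (S3), pairs in $B$ therefore keep their separating sets. A hub is a source whose proper descendants are exactly its neighbors. Hence the empty set separates it from every non-neighbor.

It remains to consider a cell $s$ and a non-neighbor $y$ which is not a hub. Let $x$ be the terminal or dummy node adjacent to $s$.

* If $y$ is not a cell of the same tester, consider the moral graph of $\mathrm{An}(\{s,y\})$. In it, the hubs and cells of the tester of $s$ have no outside neighbor other than $x$. So $\{x\}$ separates $s$ and $y$.
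* If $y$ is a cell of the same tester attached to a different terminal or dummy node $x'$, then $x$ and $x'$ have no common ancestor. The common ancestors of $s$ and $y$ are therefore at most $k$ hubs, and (S4) applies.
* Otherwise $k\ge2$, $s=s_{xz}$ and $y=s_{xz'}$. The $k$ nodes of $U\cup\{x\}$ cut off $\{s,z\}$ in the moral graph of $\mathrm{An}(\{s,y\})$. ∎

## B Proof of Theorem 3

We use the following known construction. Let $q$ be an odd power of 3, and let $N=1+q+\dots+q^5\le2q^5$. In time polynomial in $q$, one can construct a symmetric $N\times N$ matrix $Q$ with entries 0 and 1 such that:

* every row contains $q+1$ ones;
* the bipartite graph with biadjacency matrix $Q$ has girth 12;
* the second largest singular value of $Q$ is $\sqrt{3q}$.

This is the incidence matrix of the split Cayley hexagon, with lines and points identified by its polarity (Van Maldeghem 1998; Lazebnik, Ustimenko, and Woldar 1999). For the singular values see Tanner (1984). By the expander mixing lemma, all $I,J\subseteq\{1,\dots,N\}$ satisfy
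$$\sum_{i\in I,\,j\in J}Q_{ij}\ \ge\ \frac{(q+1)|I||J|}{N}-\sqrt{3q}\,N. \tag{1}$$

We may assume that $\varepsilon<1/5$ and, after adding isolated nodes to $H$, that $h$ is large. Choose $q$ with $h^{26/\varepsilon}\le q\le9h^{26/\varepsilon}$.

The random graph $G$ has the node set $V(H)\times\{1,\dots,N\}$, so $n=hN$. We call $\{x\}\times\{1,\dots,N\}$ the *cloud* of $x$. Independently for each $i<j$ with $Q_{ij}=1$, draw at most one ordered pair $(x,y)$ of adjacent nodes of $H$, each pair having probability $p=1/(3h^2)$. If $(x,y)$ is drawn, add the edge $(x,i)-(y,j)$. With probability at least $2/3$, nothing is drawn. Clearly $\Delta\le q+1$, and there are no edges inside a cloud.

**Lemma 7.** *Every outcome $G$ has girth at least 12.*

*Proof.* Let $(x_1,i_1),\dots,(x_r,i_r)$ be a cycle with $r\le11$. If $r$ is odd, the closed walk $x_1,\dots,x_r$ contains an odd cycle of $H$ of length at most 11, which is impossible.

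Let $r$ be even. Each pair $\{i,j\}$ produces at most one edge, so $i_{t-1}\ne i_{t+1}$ for all $t$ modulo $r$. Read $i_1,\dots,i_r$ alternately as rows and columns of the symmetric matrix $Q$. This is a closed walk without backtracking of length at most 10 in a graph of girth 12, which is again impossible. ∎

**Lemma 8.** *With probability $1-o(1)$, for all $k$, every $k$-explanation of $G$ has fewer than $n\log_2n$ spurious edges.*

*Proof.* Deleting an edge from a possible outcome gives another possible outcome. Its probability is at least twice as large, since a factor $p\le1/3$ is replaced by a factor of at least $2/3$. So if $P_k(D)$ has at least $n\log_2n$ more edges than $D$, then
$$\Pr[G=P_k(D)]\le n^{-n}\,\Pr[G\text{ is the skeleton of }D].$$
Every graph is the skeleton of at most $n!$ DAGs, and it suffices to consider $k<n$. Summing over $D$ and $k$ bounds the failure probability by $n\cdot n!/n^n=o(1)$. ∎

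Put $d=q/(384h^4)$.

**Lemma 9.** *With probability $1-o(1)$, the following holds for every edge $x-y$ of $H$. Any two sets of at least $N/(4h)$ nodes, one in the cloud of $x$ and one in the cloud of $y$, are joined by at least $2dN$ edges of $G$.*

*Proof.* For fixed sets, the number of edges is a sum of independent indicator variables, one for each pair $i<j$. We apply (1) and discard the at most $N$ diagonal entries. For large $h$, the mean is at least
$$p\Big(\frac{qN}{16h^2}-\sqrt{3q}\,N-N\Big)\ \ge\ \frac{pqN}{32h^2}=4dN .$$
By the Chernoff bound, the number is below $2dN$ with probability at most $e^{-dN/2}$. There are at most $h^24^N$ choices for the two sets, and $d\to\infty$. ∎

*Proof of Theorem 3.* Suppose first that $H$ is 3-colorable. Color each cloud like its node in $H$, and direct the edges of $G$ towards the larger color. By Lemma 7 and Lemma 2 with $\ell=2$, the first case holds for every outcome $G$.

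Now suppose that $H$ is not 3-colorable and that the conclusions of Lemmas 8 and 9 hold. Let $D$ be a $k$-explanation of $G$, and fix a topological order of $D$. We show that $k$ is large.

*Step 1: ordering the clouds.* We scan the topological order in $h$ rounds. A round ends as soon as $\lfloor N/h\rfloor$ nodes of one unused cloud have been seen during this round. If this is the cloud of $x$, we call the set of these nodes $A_x$ and mark the cloud as used. Every other unused cloud loses fewer than $\lfloor N/h\rfloor$ nodes in the round, so all $h$ rounds can be completed.

The sets $A_x$ have size at least $N/(2h)$ and lie in disjoint intervals of the order. They thus define a linear order on the nodes of $H$. In this order, $H$ has an increasing path $x_0,x_1,x_2,x_3$. Otherwise, the length of a longest increasing path ending at a node would be a 3-coloring. Write $A_i$ for $A_{x_i}$. Every non-spurious edge between $A_i$ and $A_{i+1}$ points into $A_{i+1}$.

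*Step 2: finding directed paths.* Put $A_3'=A_3$. For $i=2,1,0$, let $A_i'$ consist of the nodes of $A_i$ with at least $d$ children in $A'_{i+1}$. We claim that $|A_i'|\ge N/(4h)$ for all $i$.

Suppose that this holds for $i+1$ but not for $i$. Then $|A_i\setminus A_i'|\ge N/(4h)$, so at least $2dN$ edges of $G$ join this set to $A'_{i+1}$. Fewer than $n\log_2n$ of them are spurious, and $n\log_2n\le dN$ for large $h$. Hence some node of $A_i\setminus A_i'$ has at least $d$ children in $A'_{i+1}$, a contradiction.

*Step 3: counting treks.* Choose a node of $A_0'$ and an ordered pair of directed paths from it through $A_1',A_2',A_3'$ with different first edges. By Lemma 7, the two paths have no further common node, so they form a trek with six edges. The number of choices is at least
$$\frac{N}{4h}\,d^5(d-1)\ \ge\ \frac{Nd^6}{8h}.$$
Both ends of each trek lie in the cloud of $x_3$. Therefore, some two nodes $v,w$ of this cloud are joined by at least
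$$T=\frac{d^6}{8hN}\ \ge\ \frac{q}{16\cdot384^6\,h^{25}}$$
distinct treks with six edges.

The union of two such treks has at most 12 edges and contains a cycle. By Lemma 7, it is a cycle of length 12, so the two treks are internally disjoint. Since $v$ and $w$ are nonadjacent in $G$, fact (S1) gives $k\ge T$.

As $q^\varepsilon\ge h^{26}$, we have $T>2q^{1-\varepsilon}$ for large $h$. This exceeds $\Delta^{1-\varepsilon}$, because $\Delta\le q+1$. It also exceeds $n^{1/5-\varepsilon}$, because $n\le2hq^5$. Thus, the second case holds with probability $1-o(1)$.

The reduction runs in polynomial time and never fails on 3-colorable graphs. An algorithm distinguishing the two cases would therefore give $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$. ∎

## C Proof of Proposition 2

Take $B$ and $L$ from Lemma 4, an integer $K\ge1$, and a prime $r$ with $K|L|<r\le2K|L|$. Place a copy of $B$ at every point of the affine plane $\mathbb F_r^2$, and assign a different slope to every listed pair. For each listed pair $\{a,b\}$ and each of the $r$ lines of its slope, add two cliques $S$ and $S'$ of size $K+1$. Join all of $S$ to the copies of $a$ on the line, and all of $S'$ to the copies of $b$ on the line.

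The resulting graph has $K^2h^{O(1)}$ nodes. For a suitable $K=h^{O(1/\varepsilon)}$, we thus have $K\ge n^{1/2-\varepsilon}$.

Suppose that $H$ is 3-colorable. Orient every copy of $B$ as in Lemma 4, direct the joining edges into the cliques, and orient each clique acyclically. Two nonadjacent nodes in the same copy are separated by at most one node, and nodes in different copies have no common ancestor.

Next, let $s$ lie in a clique attached to the copies of $a$, and let $y$ be a non-neighbor of $s$. If $y$ lies in the other clique of the same line, then $s$ and $y$ have no common ancestor. Otherwise their common ancestors lie in at most one copy of $B$, because two lines meet at most once. If there is such a copy, its node $a$ separates $s$ and $y$ by (S3). So the orientation is a 1-explanation.

Conversely, let an acyclic orientation be a $k$-explanation with $k\le K$, and fix a topological order. Consider a line and its clique $S$. If a copy of $a$ on the line came after all of $S$, then $S$ would provide $K+1$ internally disjoint treks between it and any other copy of $a$ on the line. Hence the last node of $S$ is a child of all these copies. Likewise, the last node of $S'$ is a child of all copies of $b$ on the line.

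These two last nodes are nonadjacent. By (S1), at most $K$ copies of $B$ on the line contain a trek between $a$ and $b$. In total, at most $|L|\,rK<r^2$ copies contain a trek between a listed pair. So some copy contains none, and by Lemma 4 the graph $H$ is 3-colorable. ∎
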